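# Learning ε-Pareto Efficient Solutions Safely and at the Optimal Rate in Every Matrix Game

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a repeated game should cooperate efficiently with agents like itself and protect itself against all others. Satisficing algorithms pursue both goals using only the agent's own rewards, but their guarantees are asymptotic and cover restricted classes of games. In this paper, we give one algorithm that meets both goals in every $n$-agent matrix game, with noisy rewards and no observation of the other agents. In self play, its average rewards after $T$ rounds are $\tilde O(T^{-1/2})$-Pareto efficient in the weak sense. It also earns its security value against arbitrary agents, and its best-response value against stationary agents, at the same rate. The hidden constants depend only on the size of the game. Up to logarithms, the dependence on $T$ is optimal even for a central planner who sees everything.

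## Introduction

Agents that interact repeatedly often know very little about their situation. An agent may not know the payoffs, may not see what the others do, and may not know whether they are willing to cooperate. Crandall and Goodrich (2004) argued that such an agent should still learn nearly Pareto efficient solutions while keeping a sound fallback position. They studied satisficing as a way to do this in self play, and exhibited a game in which their guarantee fails.

The difficulty is that these agents can learn about each other only through their rewards, and one agent's influence on another may be one-sided, faint, or expensive to exercise. With noise, an influence of size $\gamma$ takes about $\gamma^{-2}$ rounds to detect, while ignoring it may cost $\gamma T$. This suggests an unavoidable loss of order $T^{2/3}$. That order is in fact unavoidable for the egalitarian bargaining solution, even when all actions and rewards are public (Tossou *et al.* 2019).

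In this paper, we show that efficiency and security together cost only $\sqrt T$, up to logarithms. Consider any game with $n$ agents and $N$ joint actions, and let

$$R(T)=N^{Cn}\sqrt T\,\ln^2(2T/\delta),$$

where $C$ is an absolute constant. Each of the following guarantees of our algorithm holds for all $T$ at once, with probability at least $1-\delta$.

1. In self play, no distribution over joint actions improves every agent's average reward by more than $R(T)/T$.
2. Against arbitrary agents, average reward is at least the security value minus $R(T)/T$.
3. Against stationary agents, average reward is at least the best-response value minus $R(T)/T$.

The agent is not told which case it faces. We assume no genericity, interdependence, payoff gap, side channel, or shared randomness.

The algorithm reverses the usual direction of satisficing. Aspirations start low and rise only when a fallback can deliver them. Agents test each joint action about as often as a mutually satisficing solution could use it. Such tests are cheap, and any influence too faint to show up in them is too faint to matter.

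## Related Literature

Aspiration-based learning was analyzed by Karandikar *et al.* (1998) and extended to larger games by Stimpson and Goodrich (2003) and Crandall and Goodrich (2004). Arieli and Babichenko (2012) obtained near efficiency of average payoffs in generic two-agent games. Marden, Young, and Pao (2014) gave a payoff-based rule whose stochastically stable states maximize welfare in interdependent games. These results use exact payoffs and concern long-run behavior. Kiremitci, Donmez, and Sayin (2025) bound welfare regret, but give the agents a one-bit side channel. Shah and Marden (2026) show that payoff-based welfare maximization is fragile to a single deviant, and identify reliance on interdependence as one weakness.

Our three guarantees are forms of the criteria of Powers, Shoham, and Vu (2007), whose agents know the game. Crandall and Goodrich (2011) pursue similar goals with less knowledge, and support efficiency empirically. The closest finite-time result is that of Tossou *et al.* (2019). Their two agents see all actions and rewards and are told whether they are in self play. They obtain regret $\tilde\Theta(T^{2/3})$ for the egalitarian solution and, with a separate algorithm, $\tilde O(\sqrt T)$ for security. Our target is less specific than theirs, and this is what makes the faster rate possible.

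We borrow several ideas. Sending messages through rewards is familiar from multi-player bandits (Boursier & Perchet 2019). Exploring with a distribution that covers all surviving candidates appears in policy elimination (Dudík *et al.* 2011). Equal gains from a moving disagreement point are Kalai's (1977) step-by-step negotiation. Importance weighting and switching to a robust algorithm after a failed test are standard (Auer *et al.* 2002; Bubeck & Slivkins 2012). Our contribution is a way to explore, find out who hears whom, and communicate without ever leaving the nearly satisficing region.

## Terms and Definitions

There are $n\ge2$ agents. Agent $j$ has a finite set $A_j$ of at least two actions. Let $A=\prod_jA_j$ and $N=|A|$. Then $N\ge 2^n$, $2|A_j|\le N$, and $\prod_j2|A_j|\le N^2$. When $a^t\in A$ is played in round $t$, a reward vector $r^t\in[0,1]^n$ is drawn from an unknown distribution that depends on $a^t$ and has mean $u(a^t)$.

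Agent $j$ observes only its own actions and rewards. It knows its index, the sizes of the action sets, the round number, and a confidence parameter $\delta\in(0,1/2)$. We call a rule that uses only this information *payoff-based*. Agents that do not follow our algorithm may know the game, see the whole past, and correlate. Moves are simultaneous: given the past, $a^t_{-j}$ is independent of $a^t_j$. We write $\pi^t_{-j}$ for its conditional distribution.

A *solution* is a distribution $y\in\Delta(A)$. Functions on $A$ extend linearly to solutions. For a set $U$ of agents, $y_U$ is the marginal on $A_U=\prod_{i\in U}A_i$. Inequalities between vectors or measures are coordinatewise.

**Definition 1 - ε-Pareto Efficient** A vector $x\in\mathbb R^n$ is ε-Pareto efficient (ε-PE) if no solution $y$ has $u_j(y)>x_j+\varepsilon$ for all $j$.

This is the weak notion used by Crandall and Goodrich (2004), except that we compare with all solutions and they compare with pure joint actions.

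**Definition 2 - Security Value** The security value of agent $j$ is $v_j=\max_{\sigma\in\Delta(A_j)}\min_{a_{-j}}u_j(\sigma,a_{-j})$.

**Definition 3 - Center** Let $P$ be a nonempty compact convex set of distributions on a finite set $Z$. For each point of $Z$, choose a member of $P$ that maximizes its probability. The center $p$ of $P$ is the average of these $|Z|$ members. Thus $p\in P$, and $x\le|Z|\,p$ for all $x\in P$.

All ties are broken lexicographically.

**Definition 4 - Groups and Sources** Suppose each agent $j$ *hears* a set $H(j)\ni j$, and $i\in H(j)$ implies $H(i)\subseteq H(j)$. The *group* of $j$ is $G(j)=\{i:H(i)=H(j)\}$. A set $W$ is *closed* if $H(j)\subseteq W$ for all $j\in W$. A *source* is a closed group.

Every nonempty closed set contains a source. Any closed set can be enlarged to the set of all agents by adding one group at a time, remaining closed throughout.

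## Satisficing with Ratcheted Fallbacks

Our algorithm, Satisficing with Ratcheted Fallbacks (SRF), is shown in Table 1. It proceeds in phases $k=1,2,\dots$ on a timetable that does not depend on observations. Its parameters are

$$\varepsilon_k=2^{3-k},\qquad \Lambda=N^{n+6},\qquad \rho_k=\frac{\varepsilon_k}{48N\Lambda^2},\qquad L_k=N^{cn}\bigl(k+\lceil\ln(1/\delta)\rceil\bigr),$$

where $c$ is a sufficiently large absolute integer. Within a phase we drop the index $k$, and primes mark the values for the next phase.

```
1. Initialize the state.
2. For each phase k = 1, 2, ...
   (a) Compute the cap (1).
   (b) Calibrate every channel of phase k.
   (c) Broadcast records. Update the heard set and the table (2).
   (d) Run the n audits.
   (e) Broadcast records. Apply the ratchet.
3. If the guard ever fails, quit and use Exp3.P from then on.
```

Table 1: The SRF algorithm for one agent.

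### The State

Each agent $j$ has a heard set $H(j)$, an *aspiration* $\alpha_j$, and a *table* $\hat u_j:A\to[0,1]$ that depends only on $a_{H(j)}$.

The agents are also partitioned into *blocks*, each contained in a group. A block $B$ has a compact convex set of candidates $\Sigma_B\subseteq\Delta(A_B)$ and a *fallback* $d_B\in\Sigma_B$. There are two kinds of block.

- A *treaty* has $\Sigma_B=\{d_B\}$.
- A *free* agent is a block $\{j\}$ with $\sigma\le2|A_j|\,d_j$ for all $\sigma\in\Sigma_j$.

For a union $U$ of blocks, $d_U$ is the product of their fallbacks, and $d$ is the product of all fallbacks. Initially every agent is free, with $H(j)=\{j\}$, $\alpha_j=0$, $\hat u_j=0$, $\Sigma_j=\Delta(A_j)$, and $d_j$ uniform.

### Experiments

For $H=H(j)$, let $p_H$ be the center of

$$P_H=\{x\in\Delta(A_H):\hat u_i(x)\ge\alpha_i-2\varepsilon\text{ for all }i\in H\}.$$

The *cap* of agent $j$ is

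$$f_j(a)=N^{-|H|-1}\,|A_H|\,p_H(a_H).\tag{1}$$

An *experiment* is specified by a closed set $W$ of *enlisted* agents. It maps each point $\omega=(a,\tau,\xi_1,\dots,\xi_n)$ of $\Omega=A\times[0,1]^{n+1}$ to a joint action, as follows.

- An enlisted agent $j$ plays $a_j$ if $\tau\le f_j(a)$.
- Every other agent plays its part of its block's fallback. Block $B$ reads its joint action from $\xi_{\min B}$ by dividing $[0,1]$ into intervals with lengths $d_B(\cdot)$.

We call $a$ the *slot*. Let $y^W$ be the resulting solution when $\omega$ is uniform. A *box* is a single slot times a product of intervals. The joint action is constant on each box of a partition of $\Omega$ into at most $N(n+1)N\le N^3$ boxes.

Experiments of phase $h$ are reused in later phases, always with their phase-$h$ caps and fallbacks. A *run* of such an experiment during phase $k\ge h$ lasts $\ell=4^hL_k$ rounds. It uses a fixed public list $\omega_1,\dots,\omega_\ell$ such that, for every box $Q$ and every $t\le\ell$,

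$$\bigl|\#\{s\le t:\omega_s\in Q\}-t\Pr(Q)\bigr|=O\bigl(\sqrt{\ell n\ln(N\ell)}\bigr).$$

To see that such a list exists, draw independent uniform points. Apply Hoeffding's inequality to all prefixes and to the at most $N(\ell+1)^{2n+2}$ boxes whose endpoints are multiples of $1/\ell$. Any other box lies between two of these whose probabilities differ by at most $2(n+1)/\ell$.

### Channels and Broadcasts

Each phase has one *channel* for each pair $(U,D)$ of disjoint, possibly empty, sets of agents. In a run of this channel, an agent $i$ with $H(i)\subseteq U$ is always enlisted. If $D$ is a group whose heard set lies in $U\cup D$, we call $D$ the *sender*. Its members enlist to send the bit 1 and stay out to send 0. Nobody else is enlisted. Each agent can determine its own role, and the enlisted set is closed whenever the sender is unanimous.

The *thresholds* are $1,\frac12,\frac14,\dots$, ending with the first that is at most $\rho$. For each slot $a$ and threshold $\theta$, agent $j$ computes from a run the statistic

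$$X_j(a,\theta)=\frac1\ell\sum_t r_j^t\,\mathbf 1[\omega_t\text{ has slot }a\text{ and }\tau\le\theta].$$

All statistics are rounded down to multiples of $1/\ell$.

A channel is *calibrated* by running it once with each bit. It is *audible* to $j$ if one of $j$'s statistics differs by more than $4\rho$ between the two runs. In later runs, $j$ decodes the bit by choosing the nearer calibrated value of that statistic.

Draw an edge $i\to j$ whenever some channel calibrated so far, with $i\in D$, is audible to $j$. The new heard set $H'(j)$ consists of $j$ and all agents with a path to $j$. Heard sets and groups can therefore only grow.

To broadcast one bit, the originator sets its *flag* to that bit, and all others set theirs to 0. The agents then perform Flood$(n)$. Here Flood$(0)$ does nothing, and Flood$(m)$ repeats the following steps $n$ times.

1. Perform Flood$(m-1)$, and save the flags.
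2. Run each channel with $|D|=m$ from this and all earlier phases. Senders send their saved flags. An agent that decodes 1 on an audible channel sets its flag to 1.

Each agent takes its final flag as the received bit.

An agent's *record* lists its statistics from all calibrations and from its own audits (defined below). In steps (c) and (e), each agent in turn broadcasts a 1 followed by its record, padded to $L_k^3$ bits. This is enough when $c$ is large, since a record has $N^{O(1)}k^2$ entries of $O(k+\ln L_k)$ bits each.

The state of agent $i$ is a fixed function of the records of the agents it hears. An agent that hears $i$ also hears those agents, so it can compute the state of $i$.

### Tables

Fix $j$ and $a\in A$. Let $a^\circ$ agree with $a$ on $H'(j)$ and assign everyone else their first action. Let $\theta$ be the largest threshold not exceeding $\min_{i\in H'(j)}f_i(a)$. Using the first calibration run of the channel $(H'(j),\emptyset)$, set

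$$\hat u_j'(a)=\min\{1,\;NX_j(a^\circ,\theta)/\theta\}.\tag{2}$$

If there is no such threshold, set $\hat u'_j(a)=0$. This table depends only on $a_{H'(j)}$.

### Audits

Hostile agents could mislead an agent that always acts predictably. The *audit* of $j$ prevents this. It is a run of the current phase's experiment with $W=\{i:j\notin H'(i)\}$, in which $j$, if free, draws its actions from $d_j$ with fresh private randomness.

Let $w(\omega)$ be the joint action that the experiment prescribes for $H'(j)\setminus\{j\}$, as computed by $j$. Let $q$ be its distribution for uniform $\omega$. A free agent $j$ records

$$Y(w,b)=\frac1\ell\sum_t r_j^t\,\mathbf 1[w(\omega_t)=w,\ a_j^t=b].$$

It then gives each $\sigma\in\Sigma_j$ the score

$$g(\sigma)=\min\Bigl\{\sum_{w,b}\lambda(w)\frac{\sigma(b)}{d_j(b)}Y(w,b)\ :\ 0\le\lambda\le\Lambda,\ \sum_w\lambda(w)q(w)=1\Bigr\},\tag{3}$$

with $0/0=0$. The score is continuous and concave. The sum has at most $N$ terms, and each $Y(w,b)$ has coefficient at most $N\Lambda$.

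### The Ratchet

Aspirations rise in two ways.

**Joint step.** Each source $S$ of $H'$ computes

$$s=\max_{x\in\Delta(A_S)}\min_{j\in S}\bigl(\hat u_j'(x)-\alpha_j\bigr)$$

and a maximizer $x_S$. If $s\ge2\varepsilon$, then $S$ becomes a single treaty with fallback $x_S$, and $\alpha_j'=\alpha_j+s-\varepsilon$ for all $j\in S$.

**Individual step.** Each agent $j$ that remains free finds a maximizer $\bar\sigma$ of $g$ on $\Sigma_j$, with score $\bar g$. If $\bar g\ge\alpha_j+\varepsilon/4$, it sets

$$\Sigma_j'=\{\sigma\in\Sigma_j:g(\sigma)\ge\bar g-\varepsilon/4\},\qquad d_j'=\tfrac12\bar\sigma+\tfrac12\,\mathrm{center}(\Sigma_j'),$$

$$\alpha_j'=\min\{\alpha_j+\varepsilon,\ \bar g-3\varepsilon/16\}.$$

This preserves the defining property of a free agent. By concavity,

$$g(d_j')\ge\bar g-\varepsilon/8\ge\alpha_j'+\varepsilon/16.\tag{4}$$

All other aspirations, candidate sets, and fallbacks are unchanged. In every case $\alpha'\ge\alpha$.

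### The Guard

Let $\alpha^h$ be the aspirations at the start of phase $h$. In every run of a phase-$h$ experiment of length $\ell$, agent $j$ checks after each round $t$ of the run that

$$\text{its total reward in the run so far}\ \ge\ t\alpha_j^h-2\varepsilon_h\ell.\tag{5}$$

It quits if (5) fails. It also quits if the messages it receives contradict its own history or leave a computation undefined.

After quitting, it runs Exp3.P (Auer *et al.* 2002) afresh on epochs of length $2^e$, for $e=1,2,\dots$, with confidence parameters $\delta8^{-e}$.

## Convergence to ε-PE Solutions

We begin with three lemmas that hold however the other agents behave. The first controls sampling error.

**Lemma 1.** *Consider runs of phase-$h$ experiments, and let $\ell$ denote the length of the run.*

*(a) If $\psi:\Omega\to[0,1]$ is constant on each box of a partition into at most $N^3$ boxes, then $|\sum_{s\le t}\psi(\omega_s)-t\,\mathbb E\psi|\le\rho_h\ell/3$ for all $t\le\ell$. Also $\rho_h\ell/3\ge1$.*

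*(b) With probability at least $1-\delta/2$, the following holds in all runs for all agents following SRF. Each partial reward total, and each sum defining a statistic $X_j$ or $Y$, is within $\rho_h\ell/3$ of the sum of the conditional means of its terms given the past.*

*Proof.* In phase $k$ we have $\rho_h^2\ell=L_k/(36N^2\Lambda^4)$. For large $c$, this exceeds any prescribed constant multiple of $N^6n\,(k+\ln L_k+\ln(1/\delta))$. Part (a) then follows from the choice of the lists. Phase $k$ involves at most $(4^kL_k)^{O(1)}$ sums. Azuma's inequality and a union bound limit its failure probability in (b) to $\delta2^{-k-1}$. □

From now on we work on the event in part (b). The next lemma adds up the losses that the guard tolerates.

**Lemma 2.** *Let $E(T)$ be the sum of $\varepsilon_h\ell$ over all runs begun by round $T$. Then $\min\{T,E(T)\}\le N^{O(n)}\sqrt T\ln^2(2T/\delta)$.*

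*Proof.* Flood$(n)$ runs each channel at most $n^n$ times, and each phase has $3^n$ channels. So, for each $h\le k$, phase $k$ contains at most $N^{O(n)}L_k^3$ runs of phase-$h$ experiments. Each has $\varepsilon_h\ell=8\cdot2^hL_k$. If round $T$ lies in phase $k$, geometric summation gives $E(T)\le N^{O(n)}2^kL_k^4$.

If $k\ge2$, the broadcasts of phase $k-1$ give $T\ge4^{k-1}L_{k-1}^4$. Since $L_k\le2L_{k-1}$, we get $2^kL_k^4\le8\sqrt T L_k^2$, and also $k\le1+\log_4T$. If $k=1$, then $T\le N^{O(n)}L_1^4$, so $T\le N^{O(n)}\sqrt T L_1^2$. □

The third lemma shows that an agent cannot be deceived into aspiring to too little.

**Lemma 3.** *Let $j$ follow SRF. Suppose $\sigma^*\in\Delta(A_j)$ and $v\in[0,1]$ satisfy $u_j(\sigma^*,\pi^t_{-j})\ge v$ in every round. Then $\alpha_j^k\ge v-\varepsilon_k$ in every phase that $j$ begins without having quit.*

*Proof.* We show by induction that one of the following holds:

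- $\alpha_j\ge v$; or
- $j$ is free, $\sigma^*\in\Sigma_j$, and $\alpha_j\ge v-\varepsilon$.

The second holds initially. The first persists once it holds, so assume the second.

In the audit, the term of $Y(w,b)$ for round $t$ has conditional mean $\mathbf 1[w(\omega_t)=w]\,d_j(b)\,u_j(b,\pi^t_{-j})$. The frequency of each label $w$ is within $\rho$ of $q(w)$. Both facts hold whether or not the labels describe what the others really do. Since $\varepsilon/16=3N\Lambda^2\rho$, equation (3) gives

$$g(\sigma^*)\ge v-N\Lambda\rho-N^2\Lambda\rho\ge v-\varepsilon/16.$$

There are four cases.

- If $j$ takes a joint step, then $\alpha_j'\ge\alpha_j+\varepsilon\ge v$.
- If an individual step discards $\sigma^*$, then $v\le g(\sigma^*)+\varepsilon/16<\bar g-3\varepsilon/16$, so $\alpha_j'\ge v$.
- If an individual step keeps $\sigma^*$, then $\bar g\ge v-\varepsilon/16$, so $\alpha_j'\ge v-\varepsilon/4$.
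- If no step is taken, then $v\le\bar g+\varepsilon/16<\alpha_j+5\varepsilon/16$.

As $\varepsilon'=\varepsilon/2$, the induction continues in each case. □

We now turn to self play. The nearly satisficing region of a phase is

$$K=\{y\in\Delta(A):u_j(y)\ge\alpha_j-\varepsilon\text{ for all }j\}.$$

It is defined by the true payoffs, and $K'\subseteq K$.

Call $y$ a *fallback play for $j$* if

$$y=\Bigl(\bigotimes_{B\subseteq G(j)}\sigma_B\Bigr)\otimes z,$$

where each $\sigma_B\in\Sigma_B$, the block containing $j$ uses its fallback, and $z$ is any distribution on the actions of the agents outside $G(j)$.

We will prove that four invariants hold at the start of every phase.

- **(I1)** $\sum_a y(a)\,|u_j(a)-\hat u_j(a)|\le\varepsilon/4$ for all $j$ and all $y\in K$.
- **(I2)** $u(d)\ge\alpha$.
- **(I3)** If $y$ is a fallback play for $j$ and $y\le N^2\bar y$ for some $\bar y\in K$, then $u_j(y)\ge\alpha_j$.
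- **(I4)** $\min_{j\in S}(u_j(y)-\alpha_j)\le5\varepsilon$ for every source $S$ and all $y\in K$.

They are immediate in phase 1, where $\alpha=0$ and $\varepsilon=4$. In Lemmas 4–8 we assume that they hold for the current and all earlier phases, and that nobody quit in an earlier phase.

Tables and fallbacks are reliable only on $K$, yet we need them to show that experiments lie in $K$. A continuity argument removes this circularity.

**Lemma 4.** *Let $\tilde u_1,\dots,\tilde u_n$ be any tables satisfying (I1). Suppose that for each $j$ the solution $y$ is a sum $\mu_j+\nu_j$ of nonnegative measures such that*

- $\sum_a\mu_j(a)(\tilde u_j(a)-\alpha_j)\ge-\varepsilon/2$, *and*
- *either $\nu_j=0$, or $\nu_j=d_{G(j)}\otimes z$ for a measure $z$ of mass at least $1/2$.*

*Then $y\in K$.*

*Proof.* For $\gamma\in[0,1]$, put $y_\gamma=\gamma y+(1-\gamma)d$. Suppose $y_\gamma\in K$, and fix $j$. Since $\gamma\mu_j\le y_\gamma$, (I1) gives

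$$\sum_a\gamma\mu_j(a)(u_j(a)-\alpha_j)\ge-3\varepsilon/4.$$

The rest of $y_\gamma$ is $\gamma\nu_j+(1-\gamma)d$. If $\nu_j=0$, this is a multiple of $d$. Otherwise its normalization is a fallback play for $j$ that is at most $2y_\gamma$. By (I2) or (I3), it contributes a nonnegative amount to $u_j(y_\gamma)-\alpha_j$.

Thus $y_\gamma\in K$ implies $u_j(y_\gamma)\ge\alpha_j-3\varepsilon/4$ for all $j$. The set $\{\gamma:y_\gamma\in K\}$ is therefore both open and closed in $[0,1]$. It contains 0 by (I2), so it contains 1. □

It follows that experiments are cheap and still cover all of $K$. Let $\varphi(a)=\min_if_i(a)$.

**Lemma 5.** *The caps are well defined, and $y^W\in K$ for every closed $W$. Moreover,*

$$y(a)\le N^{n+1}\varphi(a)\quad\text{for all }y\in K,\ a\in A.\tag{6}$$

*Proof.* Fix $j$ and let $H=H(j)$. By (I1), $y\in K$ implies $y_H\in P_H$. In particular, $P_H$ contains $d_H$ and is nonempty. Also $y(a)\le|A_H|p_H(a_H)=N^{|H|+1}f_j(a)$, which proves (6).

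Next we show that $f_j\le f_i$ for $i\in H$. Let $I=H(i)$. If $I=H$, the caps are equal. Otherwise $|I|<|H|$, and the marginal of $p_H$ on $A_I$ lies in $P_I$. Hence

$$f_j(a)\le N^{-|H|}p_H(a_H)\le N^{-|I|-1}|A_I|\,p_I(a_I)=f_i(a).$$

We apply Lemma 4 with the tables $\hat u$. For $j\notin W$, take $\mu_j=0$ and $\nu_j=y^W$.

For $j\in W$, let $\mu_j$ be the part of $y^W$ that comes from the event $\tau\le f_j(a)$. This event has probability $N^{-|H|-1}\le1/4$. On it, all of $H$ plays the slot's actions, which have conditional distribution $p_H\in P_H$. So $\sum_a\mu_j(a)(\hat u_j(a)-\alpha_j)\ge-2\varepsilon/4$. Off this event, $G(j)$ plays $d_{G(j)}$ independently of the other agents. The remainder $\nu_j$ therefore has the required form. □

Call a run *faithful* if the agents carry out one experiment with a closed enlisted set. Calibrations and audits are faithful, since the private draws in an audit do not change the distribution $y^W$.

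By Lemma 1, each statistic from a faithful run of a phase-$h$ experiment is within $\rho_h$ of its *ideal value*, which is its expectation under uniform $\omega$. By Lemmas 1 and 5, the reward in the first $t$ rounds is at least $t(\alpha^h_j-\varepsilon_h)-\rho_h\ell$. So (5) never fails in a faithful run.

**Lemma 6.** *All runs in a broadcast are faithful. Agent $j$ receives the message of $i$ if $i\in H'(j)$, and receives only zeros otherwise.*

*Proof.* A channel without a sender is inaudible, since its two calibration runs have the same ideal values. In a faithful run of an audible channel, the deciding statistic is within $2\rho_h$ of the correct calibrated value. The two calibrated values differ by more than $4\rho_h$, so decoding is correct.

Let $D$ be a past or present group of size $m\ge2$, and consider the first phase in which it was a group. It was then a strongly connected component of the graph. Each edge leaving a member of $D$ came from a sender that was an earlier group of that member, and so a proper subset of $D$. Hence $D$ is strongly connected by edges whose senders have size less than $m$.

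We claim that, from any initial flags, Flood$(m)$ is faithful, spreads flags only along edges, and ends with no edge of sender size at most $m$ leading out of the flagged set. Assume this for $m-1$. After step 1, every sender of size $m$ is unanimous by the previous paragraph. So step 2 is faithful and spreads flags correctly. An empty flagged set stays empty, and a nonempty one can grow in at most $n-1$ repetitions. Some repetition therefore changes nothing, which proves the claim. The lemma is the case $m=n$. □

We can now show that agents who cannot be heard can be ignored. Let $\eta=\Lambda\rho$, so that $N^2\eta\le\varepsilon/48$.

**Lemma 7.** *For all $j$ and all $y\in K$, $\ \sum_ay(a)\,|u_j(a)-\hat u'_j(a)|\le\eta$.*

*Proof.* Fix $a$. We first show that

$$\varphi(a)\,|u_j(a)-\hat u_j'(a)|\le14nN\rho.\tag{7}$$

This is clear if $\varphi(a)$ is below every threshold, since then $\varphi(a)<\rho$. Otherwise, let $\theta$ be the largest threshold not exceeding $\varphi(a)$, so that $\theta>\varphi(a)/2$. In the experiment with enlisted set $W$, the ideal value of $X_j(a,\theta)$ is $(\theta/N)\,u_j(a_W,d_{-W})$.

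The set $H'(j)$ is closed for the old heard sets. Enlarge it to the set of all agents, one old group at a time, through closed sets. A step from $W$ to $W\cup D$ compares the two bits of the channel $(W,D)$. That channel is inaudible to $j$, because $D$ lies outside $H'(j)$. Its ideal values therefore differ by at most $6\rho$. Summing over at most $n$ steps gives

$$|u_j(a)-u_j(a_{H'(j)},d_{-H'(j)})|\le6nN\rho/\theta.$$

The threshold used in (2) is at least $\theta$, and $f_i(a^\circ)=f_i(a)$ for all $i\in H'(j)$. So $\hat u_j'(a)$ is within $N\rho/\theta$ of $u_j(a_{H'(j)},d_{-H'(j)})$. This proves (7).

By (6) and (7), the sum in the lemma is at most $14nN^{n+3}\rho\le\Lambda\rho$. □

The last lemma completes the induction.

**Lemma 8.** *Invariants (I1)–(I4) hold in the next phase, and $\alpha_j'\le\alpha_j+5\varepsilon$ for all $j$.*

*Proof.* Invariant (I1) follows from Lemma 7, since $K'\subseteq K$ and $\eta\le\varepsilon'/4$.

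*The size of the increase.* Let $U$ be the union of the sources that take a joint step, and put

$$y^*=\Bigl(\bigotimes_{S\subseteq U} x_S\Bigr)\otimes d_{-U}.$$

Apply Lemma 4 with the tables $\hat u'$, taking $\mu_j=y^*$ for $j\in U$ and $\nu_j=y^*$ for $j\notin U$. This gives $y^*\in K$.

Each of these sources $S$ is closed for the old heard sets, so it contains an old source. By Lemma 7, every $j\in S$ has $u_j(y^*)-\alpha_j\ge s-\eta$. The old (I4) then gives $s\le5\varepsilon+\eta$. So a joint step adds at most $5\varepsilon$. An individual step adds at most $\varepsilon$.

*Invariant (I4).* For a new source $S$, the quantity $\max_x\min_{j\in S}(\hat u_j'(x)-\alpha_j')$ equals $\varepsilon$ after a joint step and is less than $2\varepsilon$ otherwise. By Lemma 7, every $y\in K'$ has

$$\min_{j\in S}(u_j(y)-\alpha_j')\le2\varepsilon+\eta\le5\varepsilon'.$$

*Invariant (I3).* We prove a stronger statement, with $K$ in place of $K'$. Let $y$ be a fallback play for $j$ in the new state, with $y\le N^2\bar y$ and $\bar y\in K$. By Lemma 7,

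$$|u_j(y)-\hat u_j'(y)|\le N^2\eta.\tag{8}$$

If $j$ took a joint step, then $u_j(y)\ge\hat u'_j(x_S)-N^2\eta\ge\alpha_j+s-\varepsilon=\alpha_j'$.

If $j$ took no step, the blocks in its new group are old blocks, and their candidate sets have not grown. So $y$ is also a fallback play for $j$ in the old state, and the old (I3) applies.

Now suppose $j$ took an individual step. Write $H=H'(j)$, $G=G'(j)$, and $V=H\setminus G$. Let $y^\circ\in K$ be the solution played in the audit of $j$. There $V$ is enlisted and $G$ is not, so

$$y^\circ_H=d_j\otimes q,\qquad q=d_{G\setminus\{j\}}\otimes q_V.$$

All of $V$ plays the slot's actions when $\tau\le\varphi(a)$. Hence (6) gives $\bar y_V\le N^{n+2}q_V$.

On the other hand, $y_H=d_j'\otimes\tilde q$, where $\tilde q=\sigma_{G\setminus\{j\}}\otimes y_V$ and $\sigma_{G\setminus\{j\}}$ is a product of old candidates. We have $\sigma_{G\setminus\{j\}}\le N^2d_{G\setminus\{j\}}$ and $y_V\le N^2\bar y_V$. Therefore $\tilde q\le N^{n+6}q$, so $\lambda=\tilde q/q$ is feasible in (3).

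Consider the sum in (3) for this $\lambda$ and for $\sigma=d_j'$. It is at least $g(d'_j)$. Replacing each $Y(w,b)$ by its ideal value changes it by at most $N^2\Lambda\rho$. Replacing $u_j$ by $\hat u_j'$ in those ideal values changes it by at most $N\Lambda\eta$, by Lemma 7 applied to $y^\circ$. Since $\hat u_j'$ depends only on $a_H$, the result is exactly $\hat u_j'(y)$. With (8) and (4),

$$u_j(y)\ge g(d_j')-N^2\Lambda\rho-N\Lambda\eta-N^2\eta\ge g(d_j')-\varepsilon/16\ge\alpha_j'.$$

*Invariant (I2).* Each agent $i$ that took an individual step has $d_i'\in\Sigma_i$, so $d_i'\le2|A_i|\,d_i$. Hence $d'\le N^2y^*$. The solution $d'$ is a new fallback play for every agent, and $y^*\in K$. The stronger form of (I3) gives $u(d')\ge\alpha'$. □

We can now state the main result.

**Theorem 1.** *Let all agents use SRF in any matrix game. With probability at least $1-\delta$, the aspirations converge to a vector $\alpha^\infty$ that is $0$-PE, satisfies $\alpha^\infty_j\ge v_j$ for all $j$, and satisfies*

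$$\sum_{t=1}^Tr_j^t\ \ge\ T\alpha_j^\infty-R(T)\qquad\text{for all }j\text{ and }T.$$

*In particular, the average reward vector is $R(T)/T$-PE at every time $T$.*

*Proof.* By Lemmas 4–8, the invariants hold in all phases and nobody quits. Aspirations are nondecreasing, and they are at most 1 by (I2), so they converge. Lemma 8 gives $\alpha_j^\infty-\alpha_j^h\le10\varepsilon_h$. Lemma 3, applied to a maximin strategy, gives $\alpha_j^\infty\ge v_j$.

Suppose that $u_j(y)\ge\alpha_j^\infty+\gamma$ for all $j$, where $\gamma>0$. Then $y$ lies in the region $K$ of every phase. A source always exists, so (I4) gives $\gamma\le5\varepsilon_k$ for all $k$. This is impossible, so $\alpha^\infty$ is $0$-PE.

By (5), the first $t$ rounds of any run of a phase-$h$ experiment pay agent $j$ at least $t\alpha_j^\infty-12\varepsilon_h\ell$. The total shortfall by round $T$ is thus at most $\min\{T,12E(T)\}$, and Lemma 2 finishes the proof. □

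Theorem 1 also bounds how often inefficient joint actions are played, which is the measure used by Crandall and Goodrich (2004). By the minimax theorem, there is a probability vector $\kappa$ with $\kappa\cdot u(a)\le\kappa\cdot\alpha^\infty$ for all $a$. By Azuma's inequality, with probability at least $1-2\delta$ the nonnegative terms $\kappa\cdot(\alpha^\infty-u(a^t))$, for $t\le T$, sum to $O(R(T))$. A term exceeds $\varepsilon$ whenever $u(a^t)$ is not ε-PE. So there are only $O(R(T)/\varepsilon)$ such rounds.

The result extends to learners that share the game with stationary agents.

**Corollary 1.** *Let a nonempty set $J$ of agents use SRF, while the others draw their joint action independently in each round from a fixed distribution $z$. Then Theorem 1 holds for the agents of $J$ in the game with payoffs $u_j(\cdot,z)$.*

*Proof.* Absorb the draws from $z$ into the reward noise. Replace each stationary agent by an SRF agent that always receives 0 and affects nobody. This does not change the distribution of play of $J$.

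By induction over phases, each replacement remains a group by itself and is never audible. So $J$ is always closed and contains a source. The replacements' aspirations stay at 0 by (I2), so they place no restriction on $K$. Now repeat the proof of Theorem 1, using a source inside $J$. □

Unused indices can be treated as stationary agents, and actions can be duplicated. It is therefore enough for the agents to have distinct indices and common upper bounds on the indices and the numbers of actions. The bound $R(T)$ is then computed from those upper bounds.

## Guaranteed Payoffs Against Arbitrary Agents

In this section we show that an SRF agent is protected when the others do not cooperate, even if they forge its messages.

**Theorem 2.** *Let agent $j$ use SRF against arbitrary agents. Fix $\sigma^*\in\Delta(A_j)$ and $v\in[0,1]$ such that, almost surely, $u_j(\sigma^*,\pi_{-j}^t)\ge v$ in every round. With probability at least $1-\delta$,*

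$$\sum_{t=1}^Tr_j^t\ \ge\ Tv-R(T)\qquad\text{for all }T.$$

*One may always take $v=v_j$. If the others play a fixed distribution $z$, one may take $v=\max_bu_j(b,z)$.*

*Proof.* Lemma 3 gives $\alpha_j^h\ge v-\varepsilon_h$. Inequality (5) holds in every round before the one in which $j$ quits. So the shortfall from $v$, up to and including that round, is at most $\min\{T,3E(T)+1\}$. Lemma 2 bounds this quantity.

For later rounds we use the following bound (Bubeck & Cesa-Bianchi 2012, Theorem 3.2). Against an adaptive adversary, Exp3.P tuned for $m$ actions, $\ell$ rounds, and confidence $\delta_0$ has regret $O(\sqrt{m\ell\ln(m/\delta_0)})$ to the best fixed action, with probability at least $1-\delta_0$. The bound applies to any fixed prefix, by setting later rewards to zero. A union bound over all prefixes of all epochs has failure probability at most $\sum_e2^e\delta8^{-e}=\delta/3$.

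In each round we may draw $a^t_{-j}$, and then a potential reward for every action of $j$, before $j$ moves. The $\sigma^*$-average of these rewards has conditional mean at least $v$. By Azuma's inequality, with probability at least $1-\delta/6$, its sum over the first $t$ rounds after quitting is at least $tv-O(\sqrt{t\ln(2t/\delta)})$ for all $t$. In each epoch, the best fixed action does at least as well as $\sigma^*$. Summing over epochs, the further shortfall is $O(\sqrt{NT\ln(NT/\delta)})$.

Together with Lemma 1, the failure probabilities total at most $\delta$. □

## Fairness

In a joint step, the members of a source receive equal gains over their current fallback positions. SRF does not promise a particular bargaining solution, however. By the lower bound of Tossou *et al.* (2019), it could not promise the egalitarian one at this rate. The next theorem shows that the rate, the notion of efficiency, and the individual guarantee are each essentially the best available in all games.

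**Theorem 3.**

*(a) For any rules and any $T\ge N$, even with unrestricted communication, there is a game in which the least $\varepsilon\ge0$ for which the average reward vector is ε-PE has expectation $\Omega(\sqrt{N/T})$.*

*(b) For any payoff-based rules and any $T$, there is a two-agent game in which one agent's expected average reward could be raised by $1/2$ at no cost to the other.*

*(c) Suppose that in every game, with probability at least $1-\delta$, some payoff-based rules make the average reward vector $o(1)$-PE. Then there is a game in which one joint action gives every agent $j$ more than $v_j+1/4$, and yet one agent's average reward tends to its security value with probability at least $1-\delta$.*

*Proof.* (a) Give all agents the same Bernoulli reward. Together they form a policy for an $N$-armed bandit, and the least such $\varepsilon$ is at least its average regret. Every policy has expected regret $\Omega(\sqrt{NT})$ on some Bernoulli instance (Auer *et al.* 2002).

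(b) Let agent 1 have two actions and always receive 0. Let agent 2 receive $\mathbf 1[a_1=1]$ in one game and $\mathbf 1[a_1=2]$ in another. Agent 1's play has the same distribution in both. In one of them, agent 2's expected average reward is at most $1/2$, although 1 is feasible.

(c) Use three agents with two actions each and deterministic rewards. Agents 1 and 2 both receive 1 if they play $(1,1)$, $3/4$ if they play $(2,2)$, and 0 otherwise. Their security values are $3/7$. Agent 3's action has no effect.

If agent 3 receives the same reward as the others, efficiency forces the frequency of $(1,1)$ to tend to 1 with probability at least $1-\delta$. Now let agent 3 instead receive 1 at $(2,2)$ and 0 elsewhere. The play of agents 1 and 2 has the same distribution as before, so agent 3's average reward tends to $v_3=0$ with the same probability. But $(2,2)$ gives every agent at least $9/28$ more than its security value. □

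## Discussion

We have shown that an agent that sees only its own noisy rewards can be efficient in self play, secure against everyone, and optimal against stationary agents, in every matrix game. Up to logarithms, each guarantee has the same dependence on time as a single-agent bandit problem.

The result has limits. SRF needs a common clock, distinct indices, and bounds on the size of the game, none of which the original satisficing rule uses. The factor $N^{O(n)}$ is polynomial for a fixed number of agents, but it is far above the $\sqrt N$ of Theorem 3 and makes the algorithm impractical as written. We have treated a fixed game, and we do not claim that following SRF is an equilibrium. It remains open whether the factor can be made polynomial in $N$ for all $n$, and whether anonymous agents without a clock can achieve the same rate.

## References

Arieli, I., and Babichenko, Y. 2012. Average testing and Pareto efficiency. *Journal of Economic Theory* 147(6).

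Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).

Boursier, E., and Perchet, V. 2019. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In *Advances in Neural Information Processing Systems*.

Bubeck, S., and Cesa-Bianchi, N. 2012. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning* 5(1).

Bubeck, S., and Slivkins, A. 2012. The best of both worlds: Stochastic and adversarial bandits. In *Conference on Learning Theory*.

Crandall, J. W., and Goodrich, M. A. 2004. Learning ε-Pareto efficient solutions with minimal knowledge requirements using satisficing. In *AAAI Fall Symposium on Artificial Multiagent Learning*.

Crandall, J. W., and Goodrich, M. A. 2011. Learning to compete, coordinate, and cooperate in repeated games using reinforcement learning. *Machine Learning* 82(3).

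Dudík, M.; Hsu, D.; Kale, S.; Karampatziakis, N.; Langford, J.; Reyzin, L.; and Zhang, T. 2011. Efficient optimal learning for contextual bandits. In *Uncertainty in Artificial Intelligence*.

Kalai, E. 1977. Proportional solutions to bargaining situations: Interpersonal utility comparisons. *Econometrica* 45(7).

Karandikar, R.; Mookherjee, D.; Ray, D.; and Vega-Redondo, F. 1998. Evolving aspirations and cooperation. *Journal of Economic Theory* 80:292–331.

Kiremitci, S. T.; Donmez, A. S.; and Sayin, M. O. 2025. Achieving Pareto optimality in games via single-bit feedback. arXiv:2509.25921.

Marden, J. R.; Young, H. P.; and Pao, L. Y. 2014. Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization* 52(5).

Powers, R.; Shoham, Y.; and Vu, T. 2007. A general criterion and an algorithmic framework for learning in multi-agent systems. *Machine Learning* 67.

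Shah, V., and Marden, J. R. 2026. On the fragility of efficiency: Uncoupled learning with a deviant. arXiv:2610.06548.

Stimpson, J. R., and Goodrich, M. A. 2003. Learning to cooperate in a social dilemma: A satisficing approach to bargaining. In *International Conference on Machine Learning*.

Tossou, A.; Dimitrakakis, C.; Rzepecki, J.; and Hofmann, K. 2019. Near-optimal online egalitarian learning in general sum repeated matrix games. arXiv:1906.01609.
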